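# From MaxWeight to Delay: A Sharp Square-Root Law for Distributed Edge Computing in Single-Hop Networks with Reciprocal Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed edge computing (DEC), a divisible task is sent to edge devices over a wireless network, processed in parallel, and collected again. Gong studied its delay when only one link can be active at a time. We allow an arbitrary family of compatible links, the same in both directions, and ask how well the delay can be minimized given a $\rho$-approximate MaxWeight scheduler. Communications are single-hop and non-preemptive, with known delays that do not depend on the workload.

Suppose that forward and backward delays are proportional and vary by a factor of at most $\Delta$ across devices. We show that, up to an additive term of one round trip and unless P = NP, the best polynomial-time ratio valid for all such interference models is exactly $\kappa(\rho(1+\ln\Delta))$, where
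$$\kappa(\lambda)=1+\sqrt\lambda\,\exp\!\Big(-\frac{\pi-\arctan\sqrt{4\lambda-1}}{\sqrt{4\lambda-1}}\Big).$$
For uniform delays no additive term is needed, and exact MaxWeight gives the threshold $1+e^{-2\pi/(3\sqrt3)}\approx1.298$. For arbitrary delays and $N$ devices we obtain the ratio $O(\sqrt{\rho\log N})$, and we show that $\sqrt{\log N}$ is necessary even for $\rho=1$. If the two directions have unrelated interference, a polynomial ratio is NP-hard even with exact MaxWeight in each direction.

## I. Introduction

Distributed edge computing (DEC) shortens a computation by spreading it over nearby devices. A device must receive its input before it computes and must return its output afterwards. These communications compete for the wireless medium, so node selection, computation allocation and communication scheduling have to be designed together.

Gong [1] formulated this problem for a network in which any two links conflict. That work identifies interference as the feature separating DEC from wired distributed computing. It also observes that the delay of a computation is a different objective from those usually studied in wireless scheduling.

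Networks with several access points, antennas or channels can serve many devices at once. For *throughput*, one primitive handles all such networks: MaxWeight, which finds a compatible set of links of maximum total weight. Exact MaxWeight achieves the whole capacity region [2], and a $\rho$-approximation achieves a $1/\rho$ fraction of it [3].

In this paper, we determine the corresponding law for the *delay* of DEC. The dependence on $\rho$ is a square root, because extra time both recruits more nodes and lets each node compute for longer. Diversity of link rates has a further, logarithmic cost inside the square root. Our main contributions, all in the model of Section III, are the following.

- We give an algorithm for joint selection, allocation and scheduling. For proportional delays, its delay is at most $\kappa(\rho(1+\ln\Delta))$ times the optimum plus one round trip. For arbitrary delays, a variant has ratio $O(\sqrt{\rho\log N})$.

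- We show that the factor $\kappa(\rho(1+\ln\Delta))$ is optimal for all rational $\rho,\Delta\ge1$, unless P = NP. The hard interference models are specially constructed and have polynomial-time $\rho$-approximate MaxWeight algorithms. For $\rho=\Delta=1$, the bound holds even when the maximal compatible sets are listed explicitly.

- We show that the factor $\sqrt{\log N}$ and the reciprocity assumption cannot be removed. We also prove a converse for each individual interference model: a $c$-approximation for delay yields a $4c^2$-approximation for MaxWeight.

Section II discusses earlier work, and Section III gives the model. Section IV develops the algorithm, Section V establishes its optimality, and Section VI concludes. All proofs are in the appendix.

## II. Related Work

**Edge computing and divisible loads.** For a single collision domain, Gong [1] finds the optimal allocation for a given schedule. He solves ordering and selection when computation rates or communication delays are uniform, and leaves guarantees for general selection open. Divisible load theory treats related one-port networks. Known results include NP-hardness with affine costs [4], approximation schemes with start-up costs only and no return messages [5], and optimal FIFO and LIFO schedules with return messages [6]. Our mirrored schedules follow the LIFO idea. These works do not treat general interference.

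**Wireless network scheduling.** MaxWeight scheduling [2], [3] has been extended to networks that also compute [7], [8]. These extensions concern streams of requests. We consider the completion time of one task whose participants are still to be chosen.

**Min-sum covering and coloring.** This is the closest algorithmic work. Repeatedly removing a $\rho$-approximate maximum independent set gives ratio $4\rho$ for sum coloring [9]. The factor 4 is optimal for min-sum set cover [10], and jobs of different lengths are treated in [11]. We take the greedy rule from this literature, and the use of scaled copies of a hard covering instance from [10].

In those problems every element must be served. In DEC, most nodes may be left out, and the objective is the time at which accumulated computation reaches a target. To our knowledge, the function $\kappa$ and the matching lower bounds are new.

**Hardness from codes.** Dobzinski and Vondrák [12] hide satisfying assignments in submodular functions by means of list-decodable codes. We adapt their idea, using Sudan's decoder [13]. Their construction must evaluate a function efficiently, whereas ours must optimize every nonnegative linear function over a family containing the hidden sets.

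## III. System Model and Problem Formulation

**Computation and communication.** As in [1], a workload $w>0$ can be divided arbitrarily among nodes $\mathcal N=\{1,\dots,N\}$. Node $i$ has computation rate $r_i\ge0$, and the rates are not all zero. We write $r(S)=\sum_{i\in S}r_i$.

A selected node has one forward communication of length $s_i>0$, then computes its share, and then has one backward communication of length $d_i>0$. All these numbers are known rationals. Each communication occupies one open time interval. In [1] non-preemption loses nothing, whereas here it is an assumption.

**Communication delays.** Let $p_i=s_i+d_i$ be the round-trip delay and $p_{\max}=\max_ip_i$. Let $\Delta$ be the ratio of the largest to the smallest value of $\max(s_i,d_i)$.

The delays are *proportional* if $s_i=\beta p_i$ for a common $\beta$. This holds, for example, when nodes share an input size and an output size, and each link has the same rate in both directions. In this case $\Delta=p_{\max}/\min_ip_i$. Proportional delays with $\Delta=1$ are *uniform*.

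**Interference.** A family $\mathcal I$ of *feasible* subsets of $\mathcal N$ contains all singletons and is closed under taking subsets. At every time, the nodes with a communication in progress must form a feasible set. Interference is *reciprocal*, in that feasibility does not depend on direction. Let $\alpha$ be the largest size of a feasible set. The model of [1] is the case $\alpha=1$.

**MaxWeight.** A *$\rho$-oracle* takes nonnegative node weights and returns a feasible set whose weight is at least $1/\rho$ times the maximum. A 1-oracle is called *exact*.

**Definition 1 (Delay minimization).** Select nodes, divide $w$ among them, and schedule their communications from time 0 so that the last backward communication ends as early as possible. We denote the delay of a solution by $D$ and the minimum by $D^*$.

## IV. Node Selection and Scheduling from MaxWeight

### A. Structure of Optimal Schedules

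A *one-way schedule* gives each of some nodes a single interval $(C_i-p_i,C_i)\subset(0,\infty)$, so that the active nodes always form a feasible set. Its *profile* $g$ and *workload* $v$ are
$$g(t)=r(\{i:C_i\le t\}),\qquad v(T)=\sum_ir_i(T-C_i)^+=\int_0^Tg(t)\,dt .$$

Suppose the delays are proportional. To *mirror* a one-way schedule at $T$, select the nodes with $C_i<T$. Node $i$ ends its forward communication at $\beta C_i$ and starts its backward communication at $T-(1-\beta)C_i$.

**Lemma 1.** For proportional delays, a solution with delay at most $T$ exists if and only if some one-way schedule has $v(T)\ge w$. Both conversions take polynomial time, and the solution is obtained by mirroring.

Thus, for proportional delays, the forward-before-backward property of [1] survives general interference.

### B. The Algorithm

The algorithm repeatedly forms a batch that recruits as much computation rate per unit time as the oracle can find.

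**Algorithm 1** (for proportional delays).

1. Set $R=\{i:r_i>0\}$.
2. For each $p\in\{p_i:i\in R\}$, call the oracle with weights $r_i$ on $\{i\in R:p_i\le p\}$ and zero elsewhere. Let $I_p$ be the answer with its zero-weight nodes removed.
3. Choose $p$ maximizing the *density* $r(I_p)/p$. Record $I_p$ as a batch of length $p$ and remove it from $R$. If $R\ne\emptyset$, return to step 2.
4. Run the batches consecutively in nonincreasing order of density, starting all nodes of a batch together.
5. Find the time $T$ at which this one-way schedule has $v(T)=w$, and mirror it at $T$.

The algorithm makes at most $N^2$ oracle calls. Only its last step depends on $w$.

The function $\kappa$ defined in the abstract is continuous and increasing on $[1,\infty)$. It satisfies $\kappa(\lambda)\le1+\sqrt\lambda$ and
$$\kappa(\lambda)=\sqrt\lambda+1-\frac\pi4+O(\lambda^{-1/2}).$$
For example, $\kappa(1)\approx1.298$, $\kappa(2)\approx1.681$ and $\kappa(4)\approx2.249$.

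**Theorem 1.** Suppose a $\rho$-oracle is given, and let
$$\lambda=\rho\cdot\min\{1+\ln\Delta,\ 2+\ln N,\ \alpha\}.$$

(a) For proportional delays, Algorithm 1 has $D\le\kappa(\lambda)D^*+p_{\max}$.

(b) For uniform delays, it has $D\le\kappa(\rho)D^*$.

(c) With at most $N$ runs of Algorithm 1, one obtains $D\le(\kappa(\lambda)+1)D^*$ for proportional delays, and $D\le3(\kappa(\lambda)+1)D^*$ for arbitrary delays.

In the model of [1] we have $\lambda=1$, so part (c) includes a constant guarantee for general node selection.

### C. Origin of the Ratio

List the batches in their order of creation. Let $f$ be the continuous function with $f(0)=0$ whose slope, over the length of each batch, is the density of that batch. After the last batch, $f$ is constant.

**Lemma 2.** For proportional delays and $\lambda$ as in Theorem 1, the profile $g$ of every one-way schedule satisfies
$$g(t)\le f(y)+\lambda t f'(y)\tag{1}$$
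for all $t\ge0$ and all $y>0$ at which $f$ is differentiable. For uniform delays, (1) also holds for the *fractional profile*, which counts each $r_i$ in proportion to the part of its interval that has elapsed by time $t$.

We are free to choose which time $t$ of the optimum to compare with each time $y$ of the algorithm. The best pairing comes from the equation $u''-u'+\lambda u=0$.

**Lemma 3.** Let $\lambda\ge1$ and $\kappa=\kappa(\lambda)$.

(a) Let $f$ be continuous and piecewise linear with $f(0)=0$, and let $g$ be nondecreasing. If (1) holds, then $\int_0^{\kappa T}f\ge\int_0^Tg$ for every $T>0$.

(b) There are a continuous decreasing function $\gamma:[0,1]\to(0,1]$ and a continuous strictly increasing function $F:[0,\kappa]\to[0,\infty)$ such that
$$\int_0^\kappa F=\int_0^1(1-t)\gamma(t)\,dt,\tag{2}$$
and every measurable $y:[0,1]\to[0,\infty)$ with $\int_0^1y\le X\le\kappa$ satisfies
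$$\int_0^1\gamma(t)\big(1-e^{-y(t)/\lambda}\big)\,dt\le F(X).\tag{3}$$

Part (b) describes the worst case. The optimum recruits computation rate at speed $\gamma(t)$ at time $t$. An efficient algorithm that spends $y(t)$ times as long on the same nodes recruits only a fraction $1-e^{-y(t)/\lambda}$ of them. By (2) and (3), it then needs time $\kappa$ to do the work that the optimum does in time 1. The next section builds networks that behave in this way.

## V. Optimality of the Delay Guarantee

### A. Hiding Schedules from MaxWeight

We need networks in which heavy feasible sets are easy to find but good schedules are not. We first record a decoding property of a standard concatenated code.

**Lemma 4.** Let $\ell\ge1$, $q\ge2$ and $0<\eta\le1$. There are a set $B$ with $|B|\ge1/\eta$ and maps $h_\chi:B\to\mathbb Z_q$, for $\chi\in\{0,1\}^\ell$, with the following property. Given $\Gamma:B\times\mathbb Z_q\to[0,1]$, one can compute a list containing every $\chi$ such that
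$$\mathbb E_b\,\Gamma(b,h_\chi(b))\ge\mathbb E_{b,a}\,\Gamma(b,a)+\eta,$$
where $b\in B$ and $a\in\mathbb Z_q$ are uniform. The size of $B$ and the time to compute $h_\chi$ are polynomial in $\ell$, $q$ and $1/\eta$. The list is computed in time polynomial in these and the encoding length of $\Gamma$.

A *template* consists of:

- a finite set $U$ of *types* and a modulus $q$;
- a list of *public* sets $V\subseteq U$;
- a list of *patterns*, each a map $\Pi$ from $\mathbb Z_q$ to subsets of $U$.

It is *$\rho$-masked* if for each pattern $\Pi$ there is a random public set $V$ such that, for all $\xi\in U$,
$$\Pr_a[\xi\in\Pi(a)]\le\rho\Pr[\xi\in V]\quad\text{and}\quad\Pr[\xi\in V]\le\tfrac12 .\tag{4}$$

Given a template, a rational $\delta\in(0,1]$ and a Boolean formula $\psi$ with $\ell$ variables, we define a network. Apply Lemma 4 with $\eta=\delta/(4|U|)$ and put $n=|B|$. The nodes are the pairs in $B\times U$. The feasible sets are all subsets of the following sets:

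- the *ordinary sets* $(B\times V)\cup J$, where $V$ is public and $J$ is any set of at most $\delta n$ nodes;
- the *hidden sets* $\{(b,\xi):\xi\in\Pi(h_\chi(b))\}$, where $\Pi$ is a pattern and $\chi$ satisfies $\psi$.

**Lemma 5.** If the template is $\rho$-masked, this network has a $\rho$-oracle. Its running time is polynomial in $1/\delta$ and the sizes of the template, the formula and the weights.

Intuitively, weights that make a hidden set important also reveal its assignment. For all other weights, an ordinary set is good enough.

### B. The Exact Threshold

**Theorem 2.** Fix rationals $\rho,\Delta\ge1$, and constants $A\ge0$ and $1\le c<\kappa(\rho(1+\ln\Delta))$. There is a class of instances, with $s_i=d_i$, delay spread $\Delta$ and a polynomial-time $\rho$-oracle, on which it is NP-hard to find a solution with
$$D\le cD^*+Ap_{\max}.$$
For $\rho=\Delta=1$, this also holds when the maximal feasible sets are listed in the input.

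Together with Theorem 1(a), this identifies the best multiplicative factor. Particular interference models may allow better algorithms, but these must use more than the availability of MaxWeight.

### C. Diverse Delays and Non-Reciprocal Interference

In the *non-reciprocal* variant there are two feasible families. One constrains the active forward communications, and the other constrains the active backward communications.

**Theorem 3.** There is a constant $c_0>0$ for which the following hold.

(a) On a class of instances with $s_i=d_i$ and a polynomial-time exact oracle, approximating $D^*$ within $c_0\sqrt{\log N}$ is NP-hard.

(b) On a class of non-reciprocal instances with $r_i=s_i=d_i=1$ and polynomial-time exact oracles for both families, approximating $D^*$ within $N^{c_0}$ is NP-hard.

Hence, with exact MaxWeight and unrestricted delays, the best general ratio is $\Theta(\sqrt{\log N})$ unless P = NP. Part (b) reflects a coupling specific to DEC: the nodes that return results must be the nodes that received inputs.

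### D. A Converse for Every Interference Model

**Proposition 1.** Fix a family $\mathcal I$. Suppose an algorithm achieves $D\le cD^*$ on $\mathcal I$ for $s_i=d_i=1/2$ and all rates and workloads. Then $O(\log N)$ calls to it give a $4c^2$-oracle for $\mathcal I$.

For uniform delays, the approximability of DEC is therefore the square root of that of MaxWeight, up to constant factors, in every class of interference models.

For example, maximum independent set is NP-hard to approximate within $N^{1-\varepsilon}$ [16]. On general conflict graphs with uniform delays, ratio $N^{1/2-\varepsilon}$ is thus NP-hard. Theorem 1(b) gives ratio $1+\sqrt N$, using the oracle that returns the heaviest single node.

## VI. Conclusion and Future Work

We have determined the delay guarantee that MaxWeight provides for single-hop DEC under reciprocal interference. For proportional delays, the factor is exactly $\kappa(\rho(1+\ln\Delta))$ when an additive round trip is allowed. For unrestricted delays and exact MaxWeight, the ratio is $\Theta(\sqrt{\log N})$.

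We have not determined the exact constant for non-proportional delays, or whether the additive term can be removed when $\Delta>1$. The proof of Theorem 2 uses non-preemption, so fragmenting messages may lower the threshold. Multi-hop networks and stochastic delays also remain open.

## Appendix

### Proof of Lemma 1

In a mirrored schedule, the forward communications lie in $[0,\beta T]$ and the backward communications lie in $[\beta T,T]$. Each phase is a scaled, and possibly reversed, copy of part of the one-way schedule, so it is feasible. Node $i$ can compute for time $T-C_i$. The total capacity is therefore $v(T)$.

Conversely, take a solution with delay at most $T$. Let the forward communication of a selected node $i$ end at $x_i$, and let its backward communication start at $T-y_i$. Then
$$w\le\sum_ir_i(T-x_i-y_i)\le\beta\sum_ir_i\Big(T-\frac{x_i}\beta\Big)^++(1-\beta)\sum_ir_i\Big(T-\frac{y_i}{1-\beta}\Big)^+ .$$
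Stretching the forward communications by $1/\beta$ gives a one-way schedule. So does reversing the backward communications and stretching them by $1/(1-\beta)$. The right side is a convex combination of their workloads at $T$, so one of them has $v(T)\ge w$. ∎

### Proof of Lemma 2

After the last batch, $f(y)=r(\mathcal N)$ and (1) is immediate. Otherwise, let $y$ lie in a batch of density $\mu$, and let $R$ be the remaining set just before that batch was created. Then $f'(y)=\mu$ and $f(y)\ge r(\mathcal N\setminus R)$. It suffices to show that $R$ contributes at most $\lambda\mu t$ to $g(t)$.

By the choice of the batch, every feasible $S\subseteq R$ and every $p>0$ satisfy
$$r(\{i\in S:p_i\le p\})\le\rho\mu p .$$
In particular, $r_i\le\rho\mu p_i$ for $i\in R$, and so $\sum_{i\in S}r_i/p_i\le\rho\mu\alpha$. If all $p_i$ with $i\in S$ lie in $[a,b]$, then also
$$\sum_{i\in S}\frac{r_i}{p_i}=\frac{r(S)}b+\int_a^b\frac{r(\{i\in S:p_i\le p\})}{p^2}\,dp\le\rho\mu\Big(1+\ln\frac ba\Big).\tag{5}$$

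The contribution of $R$ to the fractional profile at $t$ is the integral over $[0,t]$ of $\sum r_i/p_i$, taken over the active nodes of $R$. It is therefore at most $\rho\mu t\min\{\alpha,1+\ln\Delta\}$. This proves the claim for uniform delays, and the same bound applies to $g$.

It remains to prove the bound with $2+\ln N$. Nodes of $R$ with $p_i\le t/N$ have total rate at most $\rho\mu t$. All other nodes completed by time $t$ have $p_i\in[t/N,t]$. Integrating (5) bounds their contribution by $\rho\mu t(1+\ln N)$. ∎

### Proof of Lemma 3

Put $\nu=\sqrt{4\lambda-1}$ and $Z=2(\pi-\arctan\nu)/\nu$, so that $\kappa-1=\sqrt\lambda\,e^{-Z/2}$. On $[0,Z]$, define
$$u(z)=\frac{2(\kappa-1)}\nu e^{z/2}\sin\frac{\nu z}2,\qquad x(z)=\lambda\int_0^zu(s)\,ds .$$
Then $u''-u'+\lambda u=0$, $u(0)=0$, and
$$u'(z)=\frac{\kappa-1}{\nu}e^{z/2}\Big(\sin\frac{\nu z}2+\nu\cos\frac{\nu z}2\Big).$$
Thus $u'>0$ on $[0,Z)$ and $u'(Z)=0$. Since $\sin(\nu Z/2)=\nu/(2\sqrt\lambda)$, we have $u(Z)=1$.

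Integrating the differential equation gives $x=u-u'+\kappa-1$, so $x(Z)=\kappa$. Hence $u$ and $x$ are increasing bijections onto $[0,1]$ and $[0,\kappa]$.

For absolutely continuous $\varphi$ with $\varphi(0)=0$, integration by parts gives
$$\int_0^Z(\varphi+\varphi')u'\,dz=\int_0^Z\varphi\,(u'-u'')\,dz=\int_0^Z\varphi\,x'\,dz .\tag{6}$$

*(a)* Rescale time so that $T=1$, which preserves (1). Let $\varphi(z)=f(x(z))$. Inequality (1), with $t=u(z)$ and $y=x(z)$, says that $g(u(z))\le\varphi(z)+\varphi'(z)$ almost everywhere. Multiply by $u'$, integrate, and apply (6).

*(b)* Define
$$\gamma(u(z))=e^{-z},\qquad F(x(z))=\varphi(z)=\int_0^ze^{-s}u(s)\,ds .$$
Integration by parts gives
$$\int_0^{u(z)}\gamma=\int_0^ze^{-s}u'(s)\,ds=\varphi(z)+\varphi'(z).$$
By (6), $\int_0^1\big(\int_0^t\gamma\big)dt=\int_0^\kappa F$, which is (2).

For (3), write $X=x(z)$. Over $a\ge0$, the expression $e^{-s}(1-e^{-a})-e^{-z}a$ is maximized at $a=(z-s)^+$. Apply this with $a=y(u(s))/\lambda$ and integrate against $u'(s)\,ds$. The left side of (3) is then at most
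$$\frac{e^{-z}X}\lambda+\int_0^z\big(e^{-s}-e^{-z}-e^{-z}(z-s)\big)u'(s)\,ds .$$
Since $\int_0^z(z-s)u'(s)\,ds=X/\lambda$, this equals $\int_0^ze^{-s}u'(s)\,ds-e^{-z}u(z)=F(X)$. ∎

### Proof of Theorem 1

Write $\kappa=\kappa(\lambda)$. Define $\hat f$ like $f$, but for the sorted batches, and let $\Phi(X)=\int_0^X\hat f$. Sorting slopes in nonincreasing order gives $\hat f\ge f$. Let $v$ be the workload of the algorithm's one-way schedule. By Lemma 1, some one-way schedule has a profile $g^*$ with $\int_0^{D^*}g^*\ge w$.

*(a)* Lemmas 2 and 3 give $\Phi(\kappa D^*)\ge w$. Every batch started by time $y$ ends by time $y+p_{\max}$. So the algorithm's profile at $y+p_{\max}$ is at least $\hat f(y)$, and $v(\kappa D^*+p_{\max})\ge w$.

*(b)* Here $\lambda=\rho$. Scale time so that all $p_i=1$, and note that $D^*>1$. Let $\tilde g$ be the fractional profile of the schedule with profile $g^*$. By convexity,
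$$\int_0^{D^*-1/2}\tilde g=\sum_ir_i\int_{C_i-1}^{C_i}\big(D^*-\tfrac12-y\big)^+dy\ge\sum_ir_i(D^*-C_i)^+\ge w .$$
Lemmas 2 and 3 give $\Phi(X)\ge w$ for $X=\kappa(D^*-\frac12)\ge\frac12$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the densities. Then
$$\Phi(X)=\sum_k\mu_k\int_{k-1}^k(X-y)^+dy,\qquad v(T)=\sum_k\mu_k(T-k)^+ .$$
Put $a=X-k+\frac12$. The $k$th integral equals $a^+$ unless $|a|<\frac12$. This happens for at most one $k$, and the integral is then $(a+\frac12)^2/2\le a^++\frac18$. Hence
$$w\le\Phi(X)\le v(X+\tfrac12)+\tfrac18\mu_1\le v(X+\tfrac58),$$
where the last step uses $X+\frac12\ge1$. It follows that $D\le\kappa D^*-\frac\kappa2+\frac58\le\kappa D^*$, because $\kappa\ge\kappa(1)>\frac54$.

*(c)* For proportional delays, run the algorithm on $\{i:p_i\le P\}$ for each $P\in\{p_i\}$ for which this set has positive rate, and keep the best solution. Let $P$ be the largest round-trip delay used by an optimal solution. This restriction preserves $D^*$, and $P\le D^*$. Part (a) gives $D\le(\kappa+1)D^*$.

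For arbitrary delays, replace both $s_i$ and $d_i$ by $\max(s_i,d_i)$. The new delays are proportional, $\Delta$ is unchanged, and any new solution remains valid after its communications are shortened.

The new optimum is at most $3D^*$. To see this, take the longer communication interval of each selected node in an original optimal solution. Use these intervals for forward communications in $[0,D^*]$, compute during $[D^*,2D^*]$, and use the same intervals shifted by $2D^*$ for backward communications. ∎

### Proof of Lemma 4

We use the following form of Sudan's theorem [13]. Given at most $S$ distinct points of $\mathbb F_Q^2$, all polynomials of degree at most $\ell$ passing through more than $2\sqrt{\ell S}$ of them can be listed in time polynomial in $S$, $\ell$ and $Q$. The points may share first coordinates.

Let $Q$ be the smallest prime above $1024\,\ell q/\eta^4$, and let $B=\mathbb F_Q^3$. For $y\in\mathbb F_Q$, let $[y]$ be its representative in $\{0,\dots,Q-1\}$, reduced modulo $q$. Let $P_\chi$ be the polynomial with coefficient vector $\chi$, and put
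$$h_\chi(b_1,b_2,b_3)=[\,b_2P_\chi(b_1)+b_3\,].$$
Let $\zeta$ be the distribution of $[y]$ for uniform $y$. It is positive, and $\sum_a|\zeta(a)-1/q|\le q/Q\le\eta/2$.

Fix $b_1$. Take $b_2,b_3$ uniform and $a\sim\zeta$, all independent. The values $b_2y+b_3$ for different $y$ are pairwise independent. Therefore the functions
$$E_y(b_2,b_3,a)=\frac{\mathbf 1\{[b_2y+b_3]=a\}}{\zeta(a)}-1,\qquad y\in\mathbb F_Q,$$
are orthogonal, each with squared norm $q-1$. The inner product of $\Gamma$ with $E_y$ is
$$\hat\Gamma(b_1,y)=\mathbb E\,\Gamma(b,[b_2y+b_3])-\mathbb E\,\Gamma(b,a)\le1 .$$
Bessel's inequality gives $\sum_y\hat\Gamma(b_1,y)^2\le q$. Mark the points $(b_1,y)$ with $\hat\Gamma(b_1,y)\ge\eta/4$. There are at most $S=16qQ/\eta^2$ of them.

If $\chi$ satisfies the condition of the lemma, then $\mathbb E_{b_1}\hat\Gamma(b_1,P_\chi(b_1))\ge\eta/2$. So $P_\chi$ passes through at least $\eta Q/4$ marked points. By the choice of $Q$, this exceeds $2\sqrt{\ell S}$, and Sudan's algorithm lists $P_\chi$. ∎

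### Proof of Lemma 5

Let $\omega$ be the weights, and put $\sigma=\lfloor\delta n\rfloor\ge\delta n/2$. The heaviest ordinary set is found by adding to each $B\times V$ the $\sigma$ heaviest nodes outside it, or all such nodes if there are fewer.

Let $J$ consist of the $\sigma$ heaviest nodes overall, and let $\theta$ be the least weight in $J$. If $\theta=0$, then $J$ carries all the weight and an ordinary set is optimal. Otherwise put $\bar\omega=\min(\omega,\theta)$. The difference $\omega-\bar\omega$ is supported on $J$. Let $E$ be its total.

For each pattern $\Pi$, apply Lemma 4 to
$$\Gamma(b,a)=\frac1{\theta|U|}\sum_{\xi\in\Pi(a)}\bar\omega(b,\xi).$$
For each listed $\chi$ that satisfies $\psi$, form the corresponding hidden set. Return the heaviest among these sets and the best ordinary set.

Let $S$ be a hidden set whose assignment was not listed for its pattern, and let $V$ be the random public set of (4). Since $\eta n|U|=\delta n/4\le\sigma/2$,
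$$\omega(S)\le E+\bar\omega(S)\le E+\rho\,\mathbb E\,\bar\omega(B\times V)+\sigma\theta/2 .$$
Each node of $J$ lies outside $B\times V$ with probability at least $1/2$. Hence
$$\mathbb E\,\omega\big((B\times V)\cup J\big)\ge E+\mathbb E\,\bar\omega(B\times V)+\sigma\theta/2 .$$
So the best ordinary set has weight at least $\omega(S)/\rho$. ∎

### Proof of Theorem 2

We reduce from satisfiability. By Lemma 1, it suffices to consider one-way schedules.

*Parameters.* Choose $c'$ with $c<c'<\kappa(\rho(1+\ln\Delta))$. Choose rationals $1=\tau_1<\dots<\tau_L=\Delta$, with $L=1$ if $\Delta=1$. Put
$$\tau_0=0,\qquad a_j=\tau_j-\tau_{j-1},\qquad H=\sum_j\frac{a_j}{\tau_j},\qquad\lambda=\rho H .$$
As the mesh shrinks, $H\to1+\ln\Delta$. We may therefore assume $c'<\kappa:=\kappa(\lambda)$.

Take $\gamma$ and $F$ from Lemma 3(b). By (2), there are an integer $m$ and rationals $0<\gamma_i\le\gamma(i/m)$ such that
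$$\Theta:=\frac1m\sum_{i=1}^m\gamma_i\Big(1-\frac im\Big)>\int_0^{c'}F .$$
Fix $\varepsilon\in(0,\frac14]$ so small that
$$\int_0^{c'}\Big(\frac{F(X)}{1-2\varepsilon}+4\varepsilon\Big)dX<\Theta.\tag{7}$$

We next choose, in this order, a large integer $K$, a large integer $M$ and a small $\delta$, as specified below. We require $k_j=K/\tau_j$ to be an integer for every $j$, and $\Delta/K\le\varepsilon$. With $\pi_j=1/(\rho k_j)$, we also require $\pi_jM$ to be an integer. Note that $\pi_j\le\Delta/K\le\varepsilon$.

Put $D_0=mK$, $W=D_0H$ and $w=WD_0\Theta$. None of these constants depends on $\psi$.

*Template.* Let $q$ be a common multiple of the $k_j$. The types are the tuples $(i,j,z,S)$ with
$$1\le i\le m,\quad1\le j\le L,\quad z\in\mathbb Z_{k_j},\quad S\subseteq\{1,\dots,M\},\quad|S|=\pi_jM .$$
The nodes with a given $i$ form *group* $i$, and those with given $i$ and $j$ form *class* $(i,j)$. A node in this class has forward and backward delays $\tau_j/2$. The class has total rate $\gamma_iKa_j/\tau_j$, divided equally among its nodes. Group $i$ thus has rate $\gamma_iKH$, and the whole network has rate at most $W$.

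The public set $V_{il}$, for $1\le l\le M$, consists of the types of group $i$ with $l\in S$. For $y\in[0,K)$, the set $\Pi_{iy}(a)$ consists of the types of group $i$ with
$$z\equiv a+\lfloor y/\tau_j\rfloor\pmod{k_j}.$$
This gives finitely many distinct patterns.

A type of class $(i,j)$ lies in $\Pi_{iy}(a)$ with probability $1/k_j=\rho\pi_j$. For uniform $l$, it lies in $V_{il}$ with probability $\pi_j\le1/2$. The template is therefore $\rho$-masked, and Lemma 5 supplies the oracle.

*Satisfiable case.* Fix a satisfying assignment. At time $(i-1)K+y$, activate its hidden set for $\Pi_{iy}$. Every node of class $(i,j)$ is then active for exactly one interval of length $\tau_j$, and group $i$ finishes by time $iK$. Thus
$$v(D_0)\ge\sum_i\gamma_iKH\,(m-i)K=w,$$
and $D^*\le D_0$.

*Unsatisfiable case.* Now there are no hidden sets. Take any one-way schedule and a time $t=XD_0$ with $X\le\kappa$. At each time $y\le t$, choose a public set $V(y)$ that contains the types of all but at most $\delta n$ active nodes. We can take this choice to be piecewise constant. Let $Y_{il}$ be the total time for which $V(y)=V_{il}$.

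Assign each node completed by time $t$, say in class $(i,j)$, to the first category that applies:

1. Its type is outside $V(y)$ for at least $\varepsilon$ time during its interval.
2. No single public set containing its type is chosen for at least $\tau_j-2\varepsilon$ time during its interval.
3. Neither of the above holds.

We bound the total rate in each category.

*Category 1.* There are at most $\delta nt/\varepsilon$ such nodes, each of rate at most $W/n$. Choosing $\delta\le\varepsilon^2/(\kappa D_0)$ bounds their total rate by $\varepsilon W$.

*Category 2.* For a type $\xi$, let $\Lambda(\xi)$ be the measure of the pairs $(y,y')\in[0,t]^2$ with
$$|y-y'|\le\Delta,\qquad V(y)\ne V(y'),\qquad\xi\in V(y)\cap V(y').$$
Suppose a node of type $\xi$ is in category 2. Within its interval, the times $y$ with $\xi\in V(y)$ have measure more than $\tau_j-\varepsilon\ge\frac12$. For each such $y$, more than $\varepsilon$ of these times use a different public set. Hence $\Lambda(\xi)\ge\varepsilon/2$.

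A uniform type of class $(i,j)$ belongs to two given distinct public sets with probability at most $\pi_j^2$. So the class average of $\Lambda$ is at most $2\Delta t\pi_j^2$. By Markov's inequality, category 2 contains at most a fraction
$$\frac{4\Delta t\pi_j^2}\varepsilon\le\frac{4\Delta^3\kappa m}{\varepsilon K}$$
of each class. We choose $K$ so that this is at most $\varepsilon$.

*Category 3.* The type of such a node lies in some $V_{il}$ with $Y_{il}\ge(1-2\varepsilon)\tau_j$. Let $n_{ij}$ count the indices $l$ satisfying this inequality, and put $y_i=\sum_lY_{il}/K$. Since $a_1+\dots+a_j=\tau_j$,
$$\sum_ja_jn_{ij}\le\frac{Ky_i}{1-2\varepsilon},\qquad\frac1m\sum_iy_i=X.\tag{8}$$

We have $n_{ij}\le2\kappa D_0$, a bound independent of $M$. The fraction of class $(i,j)$ covered by $n_{ij}$ public sets of group $i$ is
$$1-\prod_{s=0}^{n_{ij}-1}\Big(1-\frac{\pi_jM}{M-s}\Big).$$
For large $M$, this is at most $1-(1-\pi_j)^{n_{ij}}+\varepsilon$ for all possible $n_{ij}$.

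For $x\in[0,1]$ and integers $k\ge0$, the inequality $(1-x)e^x\ge1-x^2$ gives
$$(1-x)^k\ge e^{-kx}(1-kx^2)\ge e^{-kx}-x.\tag{9}$$
The covered fraction is therefore at most $1-e^{-\pi_jn_{ij}}+2\varepsilon$.

Apply Jensen's inequality with weights $a_j/(\tau_jH)$, and then (8):
$$\sum_j\frac{a_j}{\tau_jH}\big(1-e^{-\pi_jn_{ij}}\big)\le1-\exp\Big(-\frac{\sum_ja_jn_{ij}}{\lambda K}\Big)\le\frac{1-e^{-y_i/\lambda}}{1-2\varepsilon}.$$
The last step also uses the concavity of $1-e^{-x}$.

*Combining the bounds.* Adding the three categories gives
$$g(XD_0)\le W\Big(\frac1{1-2\varepsilon}\cdot\frac1m\sum_i\gamma_i(1-e^{-y_i/\lambda})+4\varepsilon\Big)\le W\Big(\frac{F(X)}{1-2\varepsilon}+4\varepsilon\Big).\tag{10}$$
The second inequality is (3), applied to the function equal to $y_i$ on $((i-1)/m,i/m]$, where $\gamma\ge\gamma_i$.

By (7) and (10), $v(c'D_0)<w$, so $D^*>c'D_0$. We also take $K$ large enough that $cD_0+A\Delta\le c'D_0$. An algorithm with the stated guarantee then decides whether $\psi$ is satisfiable.

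*Explicit lists.* For $\rho=\Delta=1$, we use Feige's theorem [14], in the form stated in [15, Sec. 2]. For any fixed $C,\varepsilon>0$, given a family of subsets of a ground set and an integer $K$, it is NP-hard to distinguish the following cases:

- some $K$ of the sets partition the ground set;
- for each $k\le CK$, any $k$ of the sets cover at most a fraction $1-(1-1/K)^k+\varepsilon$ of it.

We may assume that $K$ exceeds any fixed constant, since otherwise exhaustive search applies.

Take $\lambda=H=1$ and $C=2m$, with $m,\gamma_i,\varepsilon,D_0,W,w$ defined as above. The nodes are $m$ disjoint copies of the ground set, and all communication delays are $1/2$. Copy $i$ has total rate $\gamma_iK$, divided equally. A set is feasible if it lies inside one listed set of one copy. We may assume that the listed sets cover the ground set, since otherwise the first case is excluded.

In the first case, serving the copies in order gives $D^*\le D_0$ as before.

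In the second case, nodes with $\lfloor C_i\rfloor=k$ are all active just before time $k$, so they form a feasible set. The nodes completed by time $XD_0$, where $X\le\kappa<2$, are therefore covered by $n_i$ listed sets in copy $i$, with $\sum_in_i\le XD_0$. By (9), these cover at most a fraction $1-e^{-n_i/K}+2\varepsilon$ of that copy. With $y_i=n_i/K$, inequality (10) follows, and so does $D^*>c'D_0$. ∎

### Proof of Theorem 3

Both parts use Lemma 5 with $\rho=\delta=1$ and a formula with $\ell\ge2$ variables. In both, $N$ is polynomial in $\ell$. By adding unused variables, we may assume $\ell$ is large.

*(a)* Let $L=\lceil\log_2\ell\rceil$ and $q=2^L$. The types are $(j,z)$, with $0\le j<L$ and $z\in\mathbb Z_q$. A node of this type has computation rate and round-trip delay both equal to $2^j$. The public sets and patterns are
$$V_z=\{(j,z):0\le j<L\},\qquad\Pi_k(a)=\{(j,\,a+\lfloor k/2^j\rfloor):0\le j<L\},$$
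where $0\le k<q$. For a uniform public set, both probabilities in (4) equal $1/q$. Set $w=nLq^2$.

If the formula is satisfiable, activate a fixed satisfying assignment's hidden set for $\Pi_k$ during $[k,k+1)$. For each $b$ and $j$, this completes $q/2^j$ nodes without preemption. Hence $g(q)=nLq$ and $D^*\le2q$.

Otherwise, choose $V(y)$ as in the proof of Theorem 2, and let $Y_z$ be the time given to $V_z$ before $t$. Consider the nodes completed by time $t$. Those whose type is outside $V(y)$ for at least half their interval have total length, and hence total rate, at most $2nt$. Every other one has a type $(j,z)$ with $2^j\le2Y_z$. These have total rate at most $\sum_z4nY_z=4nt$.

Thus $g(t)\le6nt$ and $v(T)\le3nT^2$, which gives $D^*\ge q\sqrt{L/3}$. The gap is $\sqrt{L/12}=\Omega(\sqrt{\log N})$.

*(b)* Let $q=\ell$ and $U=\mathbb Z_q^2$. Use the single pattern $\Pi(a)=\{(z,z'):z+z'=a\}$, and the same code, in both directions. The public sets are the rows of $U$ for the forward family and the columns for the backward family. Both templates satisfy (4), with probabilities $1/q$. Set $w=nq$.

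If the formula is satisfiable, a hidden set has $nq$ nodes and is feasible in both directions. Hence $D^*\le3$.

Otherwise, take a solution with delay $T$, so that $T\ge1$. At each time, choose a row containing the types of all but at most $n$ nodes active in the forward direction. Choose a column in the same way for the backward direction.

At most $4nT$ nodes spend at least half of either communication outside the chosen row or column. Every other selected node lies in a row and a column that are each chosen for at least time $1/2$. There are at most $2T$ such rows and $2T$ such columns.

So at most $4nT+4nT^2\le8nT^2$ nodes are selected, and $w\le8nT^3$. Hence $D^*\ge q^{1/3}/2$, and the gap is $N^{\Omega(1)}$. ∎

### Proof of Proposition 1

Use the given weights as computation rates; we may assume they are not all zero. Let $W^*$ be the maximum weight of a feasible set, and let $r_{\max}=\max_ir_i$. Run the algorithm with $w=2^jr_{\max}$ for $0\le j\le\lfloor\log_2N\rfloor$.

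One of these values satisfies $W^*/2\le w\le W^*$. For it, $D^*\le2$, by using a maximum-weight set alone. Lemma 1 converts the algorithm's solution into a one-way schedule with $v(2c)\ge w$.

Nodes with equal $\lfloor C_i\rfloor$ form a feasible set. If the heaviest of these sets has weight $W'$, then $g(t)\le W't$, and so $w\le2c^2W'$. The heaviest such set over all runs therefore has weight at least $W^*/(4c^2)$. ∎
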